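# Predictability of Markets in Which Estimators for the Log-Optimal Portfolio Have No Prediction Power

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator for the log-optimal portfolio has no prediction power if it is independent of the next day's returns. We ask how predictable a stationary market can be if this holds, at every sample size, for every estimator that ignores the order of the days. We even require that the samples from any $k$ disjoint windows, of arbitrary lengths, and the returns on any $j$ days have exactly the joint law that they have under serial independence. Suppose that the one-day law is atomless and that each of $N$ assets can be the best of the day. Then there is an ergodic market of this kind in which tomorrow's best asset is a function of the last $L$ days. For fixed $k\ge1$ and $j\ge2$, the least possible $L$ is
$$(1+o(1))\,\frac{kN\log\log N}{\log N},\qquad N\to\infty .$$
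We also find the best asymptotic hit rate for polynomially shorter look-backs when all assets are equally likely to win, and the best asymptotic growth rate for equicorrelated log-normal returns.

**Keywords:** Best constant re-balanced portfolio, log-optimal portfolio, prediction power, Ramsey theory, serial dependence.

**JEL Subject Classification:** C13, C58, G11

## 1. Motivation

Frahm (2020) studies two estimators for the log-optimal portfolio (LOP): the best constant re-balanced portfolio (BCRP) and the mean-variance estimator (MVE). His out-of-sample results rest on Assumptions A5 and B2, which say that the estimator is independent of the next day's returns. He interprets this as an absence of prediction power. He also argues, by analogy with the independence of the normal sample mean and variance, that it need not imply serial independence. How much dependence a stationary market can retain is left open.

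Both estimators are blind to the order of the observations. Thus we may strengthen the assumption and deny prediction power to *every* order-blind estimator at *every* sample size. Can an investor who does look at the order still know which asset will be best tomorrow? If so, how many days must this investor remember?

We obtain the following answers for an atomless one-day law and $N$ assets.

(i) The best asset can be known with certainty. This remains true if the samples from any $k$ disjoint windows and the returns on any $j$ days have exactly their joint law under serial independence.

(ii) If each asset can be the best, and $k\ge1$ and $j\ge2$ are fixed, the shortest look-back for which this is possible is asymptotic to $kN\log\log N/\log N$. It depends on neither $j$ nor the one-day law, to first order.

(iii) If all assets are equally likely to be the best, the highest possible hit rate with a look-back of $N^\alpha$ days, $0<\alpha<1$, tends to $\alpha$.

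(iv) For equicorrelated log-normal returns, a look-back of $L$ days can be worth as much as perfect foresight on $\min\{L,N\}$ assets, and no more, to first order.

The closest earlier work concerns imitations of independence. Flaminio (1993) constructs zero-entropy processes in which any fixed number of observations are independent; see also Benjamini et al. (2006) and Bradley and Pruss (2009). Such conditions constrain boundedly many days at a time. Föllmer et al. (2000) construct non-Brownian processes with Brownian $k$-dimensional marginals. This constrains the sums over long windows, but not the samples. Here the entire unordered samples are constrained, at all lengths simultaneously. We are not aware of an earlier treatment of the look-back problem in this setting.

Several tools are borrowed. Messages are hidden in the order of a sample by Ryabko and Ryabko (2011). Carathéodory's theorem is used to obtain small sample spaces by Koller and Megiddo (1994). We also use secret sharing (Shamir, 1979) and synchronization in the manner of comma-free codes (Golomb et al., 1958). The reduction to order-invariant rules by Ramsey's theorem follows an idea of Yao (1981). Bounding growth by information goes back to Kelly (1956) and Barron and Cover (1988).

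Section 2 fixes the setting, Section 3 proves the limits of prediction, and Section 4 constructs markets that attain the shortest look-back. Section 5 treats hit rates and growth rates. Section 6 discusses the scope of the results, and Section 7 concludes. One combinatorial lemma is proved in the appendix.

## 2. Basic Assumptions and Notation

Let $X_t\in(0,\infty)^N$ be the vector of price relatives on Day $t\in\mathbb Z$. A riskless asset, if present, is counted among the $N$ assets. A *market* is a strictly stationary process $\{X_t\}$, and $P$ denotes the law of $X_t$. The *independent market* is the i.i.d. process with law $P$. Portfolios belong to the unit simplex $\mathcal S$, and the LOP $w^*$ maximizes $\mathbf E(\log w'X_t)$ over $\mathcal S$. Logarithms are natural unless a base is shown.

The *winner* $c(x)$ is the smallest index $i$ at which $x_i$ is maximal. We also call $c(x)$ the *label* of $x$. A *window* is a finite, possibly empty, interval of days. The *sample* of a finite set $I$ of days is the multiset $\mathcal X(I)$ of the vectors $X_t$, $t\in I$. An estimator is *order-blind* if it is a measurable function of $\mathcal X(\{1,\dots,n\})$. The BCRP and the MVE are examples.

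The following conditions are invoked where needed.

**C1.** $P$ has no atoms.

**C2.** Each asset is the winner with positive probability.

**C3.** For every $n\ge1$, the sample $\mathcal X(\{1,\dots,n\})$ is independent of $X_{n+1}$.

Condition C3 extends A5 and B2 to all order-blind estimators.

**Definition 1.** *Let $k,j\ge1$. A market is $(k,j)$-pseudo-independent if, for all disjoint windows $I_1,\dots,I_k$ and all days $t_1,\dots,t_j$, the tuple*
$$\big(\mathcal X(I_1),\dots,\mathcal X(I_k),X_{t_1},\dots,X_{t_j}\big)$$
*has the same law as in the independent market. The days may lie inside or outside the windows.*

Every such market satisfies C3. For $k\ge2$, estimating a portfolio on one window and re-balancing to it on another produces exactly the same law of wealth as in the independent market.

**Definition 2.** *The winner is predictable with look-back $L$ if there is a measurable function $F$ such that $c(X_t)=F(X_{t-L},\dots,X_{t-1})$ almost surely. We write $L_{k,j}(P)$ for the least $L$ for which this holds in some $(k,j)$-pseudo-independent market with one-day law $P$.*

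An investor who follows $F$ earns $\log\max_iX_{it}$ every day. No long-only strategy can do better.

## 3. The Limits of Prediction

### 3.1. An Information Bound

Put
$$\lambda_L:=\min_{n>L}\frac{\log n!}{n-L}.$$
The choice $n=\lceil L\log L\rceil$ shows that $\lambda_L\le(1+o(1))\log L$ as $L\to\infty$.

**Lemma 1.** *Assume C3. Let $G$ be a measurable function with values in $[-\infty,\infty)$ such that $G(X_1,\dots,X_{L+1})$ is integrable and*
$$\int \exp G(x_1,\dots,x_L,x)\,P(dx)\le B\qquad\text{for all }x_1,\dots,x_L.$$
*Then $\mathbf E\,G(X_1,\dots,X_{L+1})\le\lambda_L+\log B$.*

**Proof:** By C3 and induction, $\mathcal X(\{1,\dots,n\})$ has the same law as in the independent market. A function $f\ge0$ of $n$ observations is bounded by its sum over all permutations of the arguments, and this sum depends only on the sample. Hence
$$\mathbf Ef(X_1,\dots,X_n)\le n!\int f\,dP^n.$$
Take $f=\exp\sum_{t=L+1}^nG(x_{t-L},\dots,x_t)$. Successive integration gives $\int f\,dP^n\le B^{n-L}$. Jensen's inequality and stationarity yield $(n-L)\mathbf EG\le\log n!+(n-L)\log B$. Q.E.D.

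Suppose that all winners are equally likely and that the winner is predictable with look-back $L<N$. Take $G=\log N$ if the prediction is correct and $G=-\infty$ otherwise, so that $B=1$. Then $\log N\le\log N!/(N-L)$, which means that
$$L\ge(1-o(1))\,N/\log N.\tag{1}$$

### 3.2. A Lower Bound for the Look-Back

Pseudo-independence with $j\ge2$ forces an additional factor $k\log\log N$. We use the product Ramsey theorem (Graham et al., 1990, Section 5.1). It states that, for given $l_1,\dots,l_N$, $h$, and a finite number of colors, the following holds if $R$ is large enough. Let $E_1,\dots,E_N$ be sets of size $R$, and color all tuples $(B_1,\dots,B_N)$ with $B_i\subseteq E_i$ and $|B_i|=l_i$. Then there are subsets $H_i\subseteq E_i$ of size $h$ such that all tuples with $B_i\subseteq H_i$ have the same color.

**Theorem 1.** *Assume C1 and C2, and let $N\ge2$, $k\ge1$, and $j\ge2$. For every integer $a\ge1$,*
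$$L_{k,j}(P)\ge\frac{kN\log a-k\log(aN)}{\log N+4ak\log2}.$$

**Proof:** Let $F$ predict the winner with look-back $L\ge1$ in a $(k,j)$-pseudo-independent market.

Consider disjoint nonempty finite sets $A_1,\dots,A_k$ of points, with sizes $n_1,\dots,n_k$ and total size $n$. Let $I_1,\dots,I_k$ be the consecutive windows of these lengths starting on Day 1. Call $(A_1,\dots,A_k)$ *regular* if there is a random ordering $x_1,\dots,x_n$, with $A_h$ placed in $I_h$, such that

(a) $c(x_t)=F(x_{t-L},\dots,x_{t-1})$ for $L<t\le n$, and

(b) each pair $(x_s,x_t)$ has the same law as if the sets $A_h$ were shuffled uniformly and independently.

Condition the market on the $k$ samples. Since $j\ge2$, this shows that $P^n$-almost every tuple is regular.

Now draw $R$ independent points from each law $P(\,\cdot\mid c=i)$. These laws are atomless and absolutely continuous with respect to $P$. Thus we can fix a realization in which all points are distinct and every tuple formed from them is regular.

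The *type* of a sequence of $L$ distinct points records their labels and, for any two with the same label, which was drawn first. A sequence of a given type is specified by one subset of prescribed size for each label. Apply the product Ramsey theorem once for each of the finitely many types. For large $R$, we obtain sets $H_i$ of $2ak$ points with label $i$ such that, on their union, $F$ depends only on the type.

Take any of the $a^{kN}$ integer arrays $(n_{ih})$, $i\le N$, $h\le k$, with $a\le n_{ih}<2a$. Choose disjoint sets $A_h$ that contain $n_{ih}$ points from each $H_i$. Then $n_h\ge aN$ and $n<2akN$.

A *match* is a pair of days $s<t$ with $t-s<L$ and $c(x_s)=c(x_t)$. By (b), any two days have equal labels with probability at most $2/N$. Hence the expected number of matches is less than $2nL/N<4akL$. Fix an ordering that satisfies (a) and has fewer than $4akL$ matches.

Record the lengths $n_1,\dots,n_k$, the first $L$ labels, and one bit for each match, telling which of its two points was drawn first. List the bits by $t$ and then by $s$, and pad the record to a fixed length. This record determines all labels. Indeed, the labels and bits up to Day $t-1$ give the type of the last $L$ points, hence $c(x_t)$, and hence the matches whose bits are to be read next.

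The record therefore determines the array. Each $n_h$ takes at most $aN$ values, so
$$a^{kN}\le(aN)^k\,N^L\,2^{4akL}.$$
Taking logarithms completes the proof. Q.E.D.

## 4. Predictable Markets

### 4.1. Two Auxiliary Results

Fix $k$ and $j$, and put $K:=2k+j$ and $p:=2K+1$. We order points first by label and then lexicographically. The *pattern* of $b$ distinct points is the permutation $\pi$ for which $\pi(t)$ is the rank of the $t$th point.

A *cut* divides $\{1,\dots,b\}$ into at most $p$ intervals. The corresponding *allocation* of $\pi$ is the tuple of images of these intervals. A random permutation is *balanced* if each of its allocations has the same law as for a uniform permutation. If $\rho$ is balanced and $\gamma$ is fixed, then $\gamma\rho$ is balanced. If an i.i.d. sample is arranged in an independent balanced pattern, the samples of the pieces of any cut have the same joint law as under independence.

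Let $T$ be the set of products of disjoint transpositions of neighboring integers in $\{1,\dots,b\}$, including the identity. A block of $b$ days will be called a *week*.

**Lemma 2.** *For every sufficiently large multiple $b$ of 8, there are sets $D$ and $\Gamma$ of permutations, and a balanced law $\nu$ on $D$, with*
$$\log|D|=O(b),\qquad\log|\Gamma|\ge b\log b-O(b),$$
*and with the following properties.*

*(i) The sets $T\gamma D$, $\gamma\in\Gamma$, are pairwise disjoint.*

*(ii) Let a sequence of distinct points be divided into weeks, each with a pattern in $D$ (a header) or in $T\Gamma D$. Then $b$ consecutive points have a pattern in $D$ if and only if they form a header.*

The proof is in the appendix.

**Lemma 3.** *Given a law on a finite set and $J$ events, there is a law on at most $J+1$ points of its support that gives each of these events the same probability.*

**Proof:** Apply Carathéodory's theorem to the vector of indicators. Q.E.D.

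We call this operation *compression*. An outcome of the compressed law is identified by its *name*, which has $\lceil\log_2(J+1)\rceil$ bits.

### 4.2. The Construction

The idea is to generate the labels from a few short names and to display those names in the patterns of recent weeks. Names must eventually be replaced. New ones are transmitted by exchanging points with equal labels, which does not disturb the prediction.

In the next theorem, $c$ need not be the winner, and the dimension of $X_t$ need not be $N$.

**Theorem 2.** *For all $k,j\ge1$ and $\varepsilon>0$ there is an $N_0$ with the following property. Let $N\ge N_0$, let $P$ be atomless, and let $c$ be any Borel map into $\{1,\dots,N\}$. Then there is an ergodic $(k,j)$-pseudo-independent market with one-day law $P$ in which $c(X_t)$ is predictable with look-back*
$$L\le(k+\varepsilon)\,\frac{N\log\log N}{\log N}.$$

**Proof:** Fix an integer $g>3k/\varepsilon$. All asymptotic estimates below depend only on $k$, $j$, and $g$, and $N$ is taken sufficiently large.

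**Step 1: The calendar.** Put
$$b:=8\left\lfloor\frac N{8\log N}\right\rfloor,\qquad r:=\left\lceil k\Big(1+\frac3g\Big)\log\log N\right\rceil,\qquad u:=\left\lfloor\frac{8\log_2b}{g+2}\right\rfloor .$$
We will use $L:=(r+1)b$, which satisfies the asserted bound. Let $\ell$ be the least multiple of $rb$ with $\ell\ge2N$, so that $\ell\le3N$.

A *week* has $b$ days, a *month* has $\ell$ days, an *epoch* has $K+1$ months, and a *stage* has $u(r-1)$ epochs. Units of each kind are numbered by the integers, with Unit 0 starting on Day 0. A stage has $O(N\log N\log\log N)$ days. Week $i$ will be a header if $r$ divides $i$. Otherwise its *slot* is $i\bmod r\in\{1,\dots,r-1\}$.

**Step 2: The monthly samples.** A *tape* is obtained by compressing a sequence of $m$ i.i.d. letters from an alphabet of size $q$. We preserve the joint law of the letter counts on any $k$ intervals together with any $K$ intervals of length at most $\ell$. The intervals may overlap or be empty. The number of events to be preserved is at most
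$$(m+1)^{2(k+K)}\binom{m+q}{q}^{k}\binom{\ell+q}{q}^{K}.\tag{2}$$

Split the labels into groups $0,\dots,g-1$ of size at most $\lceil N/g\rceil$. For each stage, draw a *group tape*, with one letter per day, whose letters have the probabilities of the groups under $P$. By (2), its name has $O(\log N)$ bits.

In each stage $v$, also start a new *label tape* for the group $v\bmod g$. It serves for $g$ stages, and its length is the number of days in $g$ stages. Its letters have the conditional law of the label given this group. A group of probability zero needs no tape. By (2) and the inequality $\log\binom{m+q}q\le q(1+\log(1+m/q))$, the name of a label tape has at most
$$\big(k/g+o(1)\big)\,N\log_2\log N\tag{3}$$
bits. All tapes are independent.

Each day reads its group from the group tape and then takes the next unread letter from the current label tape of that group. Only the resulting *monthly label counts* are retained. Given these counts, draw the points of all months independently from the laws $P(\,\cdot\mid c=i)$. Almost surely, they are distinct.

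**Step 3: The weekly samples.** Among the sorted points of a month there are at least $(\ell-N)/2\ge\ell/4$ disjoint pairs of neighbors with equal labels. List the points as $y_1,\dots,y_\ell$ so that $(y_{2i-1},y_{2i})$, $i\le\ell/4$, are such pairs. Choose the ranks in this list by a fixed rule that depends only on the label counts.

A *shuffle* is a permutation $\kappa$ of $\{1,\dots,\ell\}$. The week occupying the positions $I$ of the month receives the points $y_i$, $i\in\kappa(I)$. A listed pair is *usable* if both its points go to the same non-header week. The shuffle is *good* if at least $b/8$ pairs are usable. This is a property of $\kappa$ alone.

For a uniform shuffle, each pair is usable with probability $\eta=(1-1/r)(b-1)/(\ell-1)$. Two given pairs are both usable with probability at most
$$\eta^2\,\frac{\ell(\ell-1)}{(\ell-2)(\ell-3)}.$$
Thus the number of usable pairs has mean $(1+o(1))b/4$ and variance $O(b)$. By Chebyshev's inequality, the probability $\delta$ of a bad shuffle is less than $1/(K+1)$.

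Represent a uniform shuffle by a uniform number in $[0,1)$, with the bad shuffles corresponding to $[0,\delta)$. For the $K+1$ months of an epoch, take $K$ independent uniform numbers, and choose the last one so that the sum equals $(K+1)\delta$ modulo 1. Any $K$ of the shuffles are then independent and uniform. At least one is good, since otherwise the sum would lie in $[0,(K+1)\delta)$.

Do this independently in all epochs of a stage. Then compress the list of shuffles of the stage, preserving the joint law of the allocations for any $K$ months and any cuts of them. For fixed months there are at most $p^{\ell K}$ such events, so the name has $O(N)$ bits. Every epoch still has at least $b/8$ usable pairs. The lists of different stages are independent of each other and of Step 2.

**Step 4: Keys and words.** Each week receives a *key* $\rho\in D$. Start with independent keys of law $\nu$, and compress the list of keys of each stage, preserving the joint law of any $K$ of them. The name has $O(b)$ bits. These lists are drawn independently of each other and of everything above.

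Split the name of each key list into $3K+1$ *shares*. The first $3K$ are independent uniform bit strings, and the last makes the bitwise sum modulo 2 equal to the name. Any $3K$ shares are jointly independent of the name.

To each epoch $e$ we attach a *word* $Y_e$ of $b/8$ bits. The words of Stage $v$ contain the shares for the key list of Stage $v+1$. They also contain the names of the shuffle list, the group tape, and the label tape that start in Stage $v+1$. Unused bits are zero. There is enough room, because a stage has
$$u(r-1)\frac b8=\left(\frac kg\cdot\frac{g+3}{g+2}+o(1)\right)N\log_2\log N$$
bits, which exceeds (3) by more than $O(N)$.

Each share occupies $O(1)$ words of its own. Since $r\to\infty$, we can put all shares of a stage among its first $r-1$ words. These words have distinct indices modulo $r-1$.

The *plan* of an epoch consists of its monthly label counts, shuffles, and keys. A plan in Stage $v$ is determined by the words of Stages $v-g,\dots,v-1$. In particular, these words name all the group tapes needed to find the reading positions on the label tapes. Put $s:=(g+1)u(r-1)$. We conclude:

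(P) The plan of Epoch $e$ is determined by $Y_{e-s},\dots,Y_{e-1}$ and the position of $e$ within a period of $g$ stages.

**Step 5: The order within a week.** Assign the bits of $Y_e$ to the first $b/8$ usable pairs of Epoch $e$, ordered by week and then by rank. We say that these bits are *sent* in the corresponding weeks. The two points of a usable pair have neighboring ranks within their week. For a non-header week, let $\tau\in T$ exchange the ranks of those pairs that are assigned the bit 1.

The *message* of a non-header week in Epoch $e$ consists of

- its position within the period of $g$ stages;
- the $(g+1)u$ words among $Y_{e-s},\dots,Y_{e-1}$ whose index is congruent to its slot modulo $r-1$;
- the word $Y_{e-1}$;
- the bits of $Y_e$ sent before this week, padded with zeros to a whole word.

A message has at most $\frac{g+1}{g+2}\,b\log_2b+O(b)$ bits. By Lemma 2, we can encode messages injectively by elements $\gamma\in\Gamma$.

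Arrange the points of a header in the pattern $\rho$, and those of every other week in the pattern $\tau\gamma\rho$. Since $\tau$ exchanges only points with equal labels, *the sequence of labels in a week does not depend on its $\tau$*.

The resulting process is a function of i.i.d. inputs, one for each period of $g$ stages, and this function commutes with the shift by one period. So the process is stationary and ergodic under that shift. Translating it by an independent uniform number of days within a period gives a stationary ergodic market. It suffices to verify the remaining claims before this translation.

**Step 6: Pseudo-independence.** Fix $k$ disjoint windows and $j$ days. *Mark* these days and the first and last day of each window, at most $K$ days in all. A week or month is marked if it contains a marked day. Let $U_h$ be the union of the unmarked months inside the $h$th window. We compare our process with the independent market at three successive levels.

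*Months.* The counts on $U_h$ are the counts on the smallest interval containing $U_h$, minus those on some marked months. Given the group tapes, an interval of days reads an interval of no greater length from each label tape. By Step 2, replacing the label tapes by i.i.d. tapes therefore preserves the joint law of the label counts on the sets $U_h$ and the marked months.

After this replacement, the conditional law of these counts depends on the group tapes only through the group counts on the same disjoint sets. So the group tapes can be replaced by i.i.d. tapes, too. Hence the label counts, and consequently the samples, of these sets have the same joint law as in the independent market.

*Weeks.* Condition on all monthly samples. Cut each marked month at both ends of its marked weeks, which gives at most $p$ pieces. By Step 3, the points of the marked months are allocated to these pieces uniformly and independently.

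*Days.* The permutations $\tau$ and $\gamma$ of a week in Epoch $e$ involve only words whose index is congruent, modulo $r-1$, to $e$, to $e-1$, or to the slot. The marked weeks thus involve a deterministic set of at most $3K$ residue classes. These contain at most $3K$ shares of each key list.

Condition on the monthly samples, the tapes, the shuffles, and these shares. This fixes the sample, $\tau$, and $\gamma$ of every marked week, but it is independent of the key lists. The keys of the marked weeks remain independent with law $\nu$. Therefore the patterns of these weeks are conditionally independent and balanced. Cut each marked week before and after its marked days. There are at most $p$ pieces, and the allocations are again uniform and independent.

The independent market has the same conditional laws at all three levels. Each window, and each of the $j$ days, is a union of the resulting pieces and sets $U_h$. This proves pseudo-independence and also shows that the one-day law is $P$.

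**Step 7: Prediction.** The last $(r+1)b$ days contain the $r$ complete weeks before the current week. One of these is a header. By Lemma 2(ii), the investor can locate it and thus all week boundaries. By Lemma 2(i), the investor can read the messages of the other $r-1$ weeks. These reveal the calendar and cover every slot.

Let $W$ be the last of these non-header weeks, and let $e$ be its epoch. All the weeks just read belong to Epoch $e-1$ or $e$. Their messages therefore contain $Y_{e-s},\dots,Y_{e-2}$, and the message of $W$ contains $Y_{e-1}$. By (P), the plan of Epoch $e$ is known.

The key and the message of $W$ now give its $\tau$ from its observed pattern, and so reveal the bits sent in $W$. Together with the message of $W$, these are all the bits of $Y_e$ sent before the current week.

If the current week lies in Epoch $e$, its plan and message are known. Otherwise it lies in Epoch $e+1$. In that case $Y_e$ has been sent completely and no bit of $Y_{e+1}$ has been sent before the current week, so its plan and message are again known. They determine the sequence of labels in the current week, and in particular the label to be predicted. Q.E.D.

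### 4.3. The Shortest Look-Back

**Theorem 3.** *Fix $k\ge1$ and $j\ge2$. Uniformly over all laws $P$ that satisfy C1 and C2,*
$$L_{k,j}(P)=(1+o(1))\,\frac{kN\log\log N}{\log N},\qquad N\to\infty .$$

**Proof:** The upper bound is Theorem 2. For the lower bound, take $a=\lfloor\log N/\log\log N\rfloor$ in Theorem 1. Q.E.D.

The next result holds for any number of assets.

**Corollary 1.** *Assume C1, and suppose that the independent market satisfies Assumptions A1–A10 and B1–B6 of Frahm (2020). Then there is an ergodic market with the same one-day law that satisfies all of them and in which the winner is predictable with a finite look-back. For every $n$, the BCRP, the MVE, and $X_{n+1}$ have the same joint law as in the independent market.*

**Proof:** Apply Theorem 2, adding labels of probability zero if $N<N_0$. A1 is stationarity. B4 follows from the ergodic theorem. A7 follows from the ergodic theorem in the separable Banach space $C(\mathcal S)$, with the integrable envelope $\max_i|\log X_{it}|$. Every other assumption concerns only the laws of the pairs $(\mathcal X(\{1,\dots,n\}),X_{n+1})$, $n\ge1$, and these are unchanged. Q.E.D.

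## 5. Shorter Look-Backs

Fix $k,j\ge1$. In the next two theorems, the supremum may be taken over all markets with one-day law $P$ that satisfy C3, or only over the ergodic $(k,j)$-pseudo-independent ones. The result is the same.

### 5.1. The Hit Rate

**Theorem 4.** *Assume C1, and let all $N$ winners be equally likely. Fix $0<\alpha<1$ and put $L=\lfloor N^\alpha\rfloor$. The supremum of*
$$\mathbb P\big(c(X_t)=F(X_{t-L},\dots,X_{t-1})\big)$$
*over markets and measurable rules $F$ tends to $\alpha$ as $N\to\infty$.*

**Proof:** Apply Lemma 1 with $G$ equal to $\log N$ times the indicator of a correct prediction, and $B=2$. The hit rate is at most $(\lambda_L+\log2)/\log N\le\alpha+o(1)$.

Conversely, fix positive integers $d$ and $f$ with $f(1-\alpha)<d\alpha$. Let $b$ be the largest multiple of 8 with $(d+f+1)b\le L$. A *cycle* consists of one header, then $d$ code weeks, and then $f$ target weeks. Every week receives an independent i.i.d. sample and an independent key $\rho$ of law $\nu$.

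Headers have pattern $\rho$. Target weeks have pattern $\gamma_0\rho$ for a fixed $\gamma_0\in\Gamma$. Code weeks have patterns $\gamma\rho$, where the $d$ elements $\gamma$ encode the label counts and keys of the target weeks in the same cycle. This encoding is possible for large $N$, since
$$\log\left(\binom{N+b}b|D|\right)\le(1-\alpha+o(1))\,b\log N,\qquad\log|\Gamma|\ge(\alpha+o(1))\,b\log N .$$

The target weeks are independent, with balanced patterns independent of their samples. Conditionally on them, the same is true of all other weeks. The windows and days of Definition 1 cut each week into at most $p$ pieces, so they have the required joint law. A uniform translation within a cycle gives stationarity and ergodicity.

On a target day, the investor locates the last header, reads the code weeks, and predicts correctly. The hit rate is at least $f/(d+f+1)$, which can be made arbitrarily close to $\alpha$. Q.E.D.

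### 5.2. The Growth Rate

Consider the log-normal counterpart of the equicorrelated model in Frahm (2020, Section 6). Let $P$ be the law of $X$, where
$$\log X_i=\mu+\beta Z_0+\sigma Z_i,\qquad i=1,\dots,N,$$
with independent standard normal $Z_0,\dots,Z_N$ and fixed parameters $\mu$, $\beta$, and $\sigma>0$.

**Theorem 5.** *In this model, the expected log-return on the LOP is at most $\mu+\sigma^2/2$. The supremum of $\mathbf E(\log w_t'X_t)$ over markets and measurable rules $w_t=w(X_{t-L},\dots,X_{t-1})\in\mathcal S$ is*
$$\mu+(1+o(1))\,\sigma\sqrt{2\log\min\{L,N\}},\qquad\min\{L,N\}\to\infty .$$

**Proof:** Let $\bar y(x)$ be the average of the numbers $\log x_i$, so that $\mathbf E\bar y(X)=\mu$. Each $\log X_i-\bar y(X)$ is centered normal with variance at most $\sigma^2$. For $\theta\ge1$ and $w\in\mathcal S$, convexity gives
$$\int\exp\big(\theta(\log w'x-\bar y(x))\big)\,P(dx)\le\exp(\theta^2\sigma^2/2).$$
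Taking $\theta=1$ and applying Jensen's inequality proves the bound for the LOP.

For a rule with look-back $L$, Lemma 1 gives
$$\mathbf E(\log w_t'X_t)\le\mu+\theta\sigma^2/2+\lambda_L/\theta .$$
For large $L$ we may take $\theta=\sqrt{2\log L}/\sigma$, which yields $\mu+(1+o(1))\sigma\sqrt{2\log L}$. Moreover, no rule exceeds $\mathbf E\max_i\log X_i\le\mu+\sigma\sqrt{2\log N}$.

For the lower bound, put $N'=\min\{L,N\}$ and apply Theorem 2 to the winner among the first $N'$ assets. For large $N'$, the required look-back is at most $N'\le L$. Holding this winner earns
$$\mu+\sigma\,\mathbf E\max_{1\le i\le N'}Z_i=\mu+(1+o(1))\,\sigma\sqrt{2\log N'} .$$
Q.E.D.

## 6. Some Practical Remarks

Condition C1 cannot be dropped. Suppose that $P$ has an atom $x$ and that C3 holds. With positive probability, the last $L$ observations all equal $x$. This event depends only on their sample, so it is independent of the next day, and it fixes the value of $F$. Certain prediction with a finite look-back is then impossible if at least two assets can win.

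The lower bound in Theorem 3 uses $j\ge2$. Under C3 alone, with an atomless law and equally likely winners, (1) and Theorem 2 place the shortest look-back between $(1-o(1))N/\log N$ and $(1+o(1))N\log\log N/\log N$. We have not closed this gap. Also, the limits in Section 3 require C3 or more; they are not claimed under independence of the BCRP alone.

The constructed markets are worst cases rather than models of actual prices. They contain a hidden periodic calendar, they are not mixing, and the asymptotics in $N$ are slow. A test that uses the order of sufficiently many days can expose them. A procedure that uses only $k$ disjoint unordered samples and $j$ individual days, with positions fixed in advance, has exactly the same law as in the independent market, however long the samples are.

## 7. Conclusion

For atomless returns, the absence of prediction power for all order-blind estimators is compatible with certain knowledge of tomorrow's best asset. The BCRP and the MVE can have exactly their i.i.d. sampling laws while an investor with a finite memory earns the return of perfect foresight.

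What pseudo-independence does impose is a minimal length of memory. If each of $N$ assets can win, and $k\ge1$ windows and $j\ge2$ days must look independent, this length is asymptotic to $kN\log\log N/\log N$ for fixed $k$ and $j$.

## A. Proof of Lemma 2

**The balanced law.** There are at most $p^b$ events that prescribe an allocation along a cut. Consider the mean-zero functions, under the uniform law on permutations, in the span of their indicators. Let $\psi=(\psi_1,\dots,\psi_d)$ be an orthonormal basis of this space, so that $d\le p^b$. A law is balanced if and only if it gives $\psi$ mean zero. The space is invariant under left multiplication. Hence $\|\psi(\pi)\|^2$ does not depend on $\pi$, and it equals $d$.

Draw $M:=100p^{2b}$ independent uniform permutations $\rho_1,\dots,\rho_M$, and let $D$ be their set. Write $\bar\psi$ and $V$ for the averages of $\psi(\rho_i)$ and $\psi(\rho_i)\psi(\rho_i)'$. Then
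$$\mathbf E\big(d\|\bar\psi\|^2\big)=\frac{d^2}M,\qquad\mathbf E\|V-\mathbf I\|_F^2\le\frac{d^2}M .$$
With probability at least $0.92$, both $\sqrt d\,\|\bar\psi\|$ and $\|V-\mathbf I\|_F$ are less than $1/2$.

On this event, the convex hull of the $\psi(\rho_i)$ contains zero. Otherwise some unit vector $z$ would satisfy $0<z'\psi(\rho_i)\le\sqrt d$ for all $i$, which gives the contradiction
$$\tfrac12<z'Vz\le\sqrt d\,z'\bar\psi<\tfrac12 .$$
Thus $D$ carries a balanced law $\nu$. See Hayakawa et al. (2023) for general results on convex hulls of random samples.

**Half-patterns.** A *half-pattern* of a permutation is the pattern of $b/2$ consecutive entries. We claim that, with probability tending to 1, half-patterns of elements of $D$ at different offsets are always different.

For $\rho_i$ and $\rho_{i'}$ with $i\ne i'$, two given half-patterns agree with probability $1/(b/2)!$. For a single $\rho_i$ and offsets that differ by $h>0$, divide the earlier interval into runs of length $h$. Let $J$ be the union of the first, third, fifth, and further odd runs. Then $|J|\ge b/4$, and $J$ is disjoint from $J+h$. The patterns on these two sets are independent and uniform, so the half-patterns agree with probability at most $1/(b/4)!$.

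The claim follows from $M^2b^2/(b/4)!\to0$. Fix a set $D$ that has this property and carries a balanced law.

**The set $\Gamma$.** Call $\gamma$ *admissible* if no element of $T\gamma D$ has a half-pattern that also occurs in an element of $D$. There are at most $bM$ half-patterns to avoid, and $|T|\le2^b$. For uniform $\gamma$, each product $\tau\gamma\rho$ is uniform. Hence $\gamma$ is inadmissible with probability at most $2^bM^2b^2/(b/2)!$, which is less than $1/2$ for large $b$.

For a given $\gamma$, at most $|T|^2|D|^2\le4^bM^2$ permutations $\gamma'$ satisfy $T\gamma D\cap T\gamma'D\ne\emptyset$. Greedy selection therefore yields a set $\Gamma$ of admissible permutations that satisfies (i) and
$$|\Gamma|\ge\frac{b!}{2\cdot4^bM^2}.$$

Finally, suppose that $b$ consecutive points have a pattern in $D$. They share at least $b/2$ consecutive points with some week. By admissibility, this week is a header. Choose $b/2$ consecutive shared points. By the property of $D$, they have the same offset in both blocks, so the blocks coincide. This proves (ii). Q.E.D.
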